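# Almost sure normality of the posterior distribution for piecewise linear regression: a counterexample and a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the two-phase Gaussian regression model of Launay, Philippe and Lamarche, the Bernstein–von Mises theorem is known in probability, and almost surely once the observations near the true break-point are deleted. We show that under their assumptions, and for priors with a finite mean, the first statement cannot be made almost sure. We construct one design such that, for every break-point in a dense $G_\delta$ set, the rescaled posterior density of the break-point almost surely has *every* probability density as an $L^1$ limit point. We also attach a critical value $J^*$ to each design and break-point. Almost sure normality holds if the efficient information for the break-point exceeds $J^*$ and fails if it is smaller; the case of equality is left open. It follows that $o(1/\log\log n)$ is the optimal sufficient rate of convergence for the design distribution. We also obtain, with its constant, the smallest non-increasing deletion width that restores almost sure normality for all designs.

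*Keywords:* Bernstein–von Mises theorem; almost sure convergence; posterior distribution; law of the iterated logarithm; piecewise regression.

## 1 Introduction

We study observations that follow a broken line whose right-hand phase is zero:
$$X_i=\mu(\eta,t_i)+\xi_i,\qquad \mu(\eta,t)=\gamma\,(t-u)\mathbf 1_{\{t\le u\}},\qquad \eta=(\gamma,u).\tag{1.1}$$
The $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $(t_i)_{i\ge1}$ is the design. The parameter $\theta=(\gamma,u,\sigma^2)$ is unknown, with true value $\theta_0$. In electricity load forecasting, $t_i$ is a temperature and $u$ is the temperature below which heating begins.

Our starting point is Launay, Philippe and Lamarche (2012), cited below as LPL. Following Sylwester (1965) and Feder (1975), they make the likelihood locally smooth by deleting the observations in a window of width $d_n$ around $u_0$. For this *pseudo-problem* they obtain almost sure asymptotic normality of the posterior when $\sqrt n\,d_n/\log n\to\infty$ (their Theorem 2.3). For the full problem, they obtain posterior normality and the equivalence of the Bayes estimator with the maximum likelihood estimator (MLE) only in probability (their Theorem 2.2 and Corollary 2.4).

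General theorems do not close this gap. The almost sure results of Ghosh et al. (2006) and Miller (2021) require third derivatives, or a cubic remainder bound, on a fixed neighbourhood of $\theta_0$. Brunel (2026) needs no smoothness, but assumes concavity and concludes in probability. Non-Gaussian limits are known at boundary points (Bochkina and Green, 2014) and for regression functions with jumps (Grønneberg et al., 2026), but there normality already fails in probability.

In this paper we show that the gap is real and measure it.

- Under the assumptions of LPL, the rescaled posterior of $u$ can converge in probability to a Gaussian while almost surely returning arbitrarily close to every density (Theorem 2.3).
- A series computed from the design decides whether almost sure normality holds, except at one critical signal-to-noise ratio (Theorem 2.1).
- The deletion width needed to handle all designs is $\{8\log\log n/(nJ)\}^{1/2}$ to first order, where $J$ is the efficient information for $u$ (Theorem 2.5).

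The closest precedent we know for Theorem 2.3 is Freedman (1965). There the posterior wanders densely for a residual set of pairs of prior and true parameter, in an infinite-dimensional model. Our model has three parameters, our posterior is consistent, and the prior plays no role. The limit points arise from rare shifts of Gaussian noise, as in Strassen (1964). The scale $(\log\log n/n)^{1/2}$ for the window already appears in Feder (1975), in the study of limit distributions.

We work under the following assumptions.

**Assumption (A1).** The design is a deterministic sequence in $[\underline u,\overline u]$. Its empirical distribution functions $F_n$ converge pointwise to the distribution function $F$ of a density $f$ that is continuous on $[\underline u,\overline u]$.

**Remark 1.** By Pólya's theorem, $\|F_n-F\|_\infty\to0$. No rate is assumed.

**Assumption (A2).** $\theta_0\in\Theta=(\mathbb R\setminus\{0\})\times(\underline u,\overline u)\times(0,\infty)$.

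**Assumption (A3).** $f>0$ on $(\underline u,\overline u)$.

**Assumption (P).** The prior has a probability density $\pi$ on $\Theta$, continuous and positive at $\theta_0$, with $\int|\theta|^\ell\pi(\theta)\,d\theta<\infty$ for some $\ell\ge1$.

**Remark 2.** LPL add an Assumption (A4), that the MLE eventually stays in a compact subset of $\Theta$. It follows from (A1)–(A3) by Lemma 6.3, so all our examples satisfy it.

Section 2 contains the results on the posterior. Section 3 gives the exact almost sure rate of the MLE of the break-point, and Section 4 discusses the results. The longer proofs are in Section 5, and the lemmas they use are in Section 6.

**Notations.** We write $T_k=\{n:2^k\le n<2^{k+1}\}$ for $k\ge1$, so that $\log\log n\sim\log k$ on $T_k$. The Euclidean norm of a parameter is $|\cdot|$, and $\Phi$ is the standard normal distribution function. The constant $C$ may change from line to line.

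## 2 Almost sure behaviour of the posterior distribution

We treat the full problem and the pseudo-problem together. Throughout, $(d_n)$ is a non-negative, non-increasing sequence tending to $0$, and
$$S_n=\{i\le n:\ |t_i-u_0|\ge d_n/2\}.$$
The full problem is the case $d_n\equiv0$. The MLE $\widehat\theta_n$ (any maximiser), the posterior and the posterior mean $\widetilde\theta_n$ are computed from $(X_i)_{i\in S_n}$. Let $\widetilde\pi_n$ be the posterior density of $\sqrt n(\theta-\widehat\theta_n)$, and $q_n$ that of $\sqrt n(u-\widehat u_n)$.

Put
$$\varphi_\eta(t)=-\sigma_0^{-1}\big((u-t)_+,\ \gamma\mathbf 1_{\{t\le u\}}\big)',\qquad I_0=\int\varphi_{\eta_0}\varphi_{\eta_0}'\,dF,\qquad J=\frac1{(I_0^{-1})_{22}}.$$
The matrix $I_0$ is positive definite by (A2) and (A3). The Fisher information $I(\theta_0)$ is block diagonal, with blocks $I_0$ and $1/(2\sigma_0^4)$. For given $F$ and $u_0$, the efficient information $J$ is proportional to $\gamma_0^2/\sigma_0^2$.

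The convergence studied by LPL is
$$\int_{\mathbb R^3}(1+|w|)^\ell\,\Big|\widetilde\pi_n(w)-(2\pi)^{-3/2}\{\det I(\theta_0)\}^{1/2}e^{-w'I(\theta_0)w/2}\Big|\,dw\longrightarrow0.\tag{2.1}$$
It implies $\sqrt n(\widetilde\theta_n-\widehat\theta_n)\to0$. Under our assumptions it always holds in probability (see also Remark 3 in Section 5.2).

### 2.1 The critical information

Define the local mass of the design by
$$m_n(x)=\frac1n\,\#\big\{i\in S_n:\ |\sqrt n(t_i-u_0)-x|\le1\big\}.$$
For $a,c>0$ let
$$H_k(a,c)=\inf_{n\in T_k,\ x\in\mathbb R}\Big\{\frac{ax^2}2+\frac c{m_n(x)}\Big\},$$
$$J^*=\inf\Big\{a>0:\ \sum_k e^{-H_k(a,c)}<\infty\ \text{ for every }c>0\Big\},$$
with $c/0=\inf\emptyset=\infty$. The value $J^*\in[0,\infty]$ depends only on the design, on $u_0$ and on $(d_n)$.

The intuition is as follows. The noise moves the posterior to $u_0+x/\sqrt n$ with probability about $e^{-Jx^2/2}$. A cluster of mass $m$ located there visibly bends the log-likelihood with probability about $e^{-c/m}$. Each block $T_k$ offers roughly one new trial.

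**Theorem 2.1.** *Assume (A1)–(A3) and (P).*

*(i) If $J>J^*$, then (2.1) holds almost surely.*

*(ii) If $J<J^*$, there is a non-random $\epsilon>0$ such that, almost surely, for infinitely many $n$,*
$$\sqrt n\,|\widetilde u_n-\widehat u_n|\ge\epsilon\qquad\text{and}\qquad\|q_n-g\|_1\ge\epsilon\ \text{ for every normal density }g.$$

*Proof.* For (i), we split the noise into a typical part and a part of controlled Euclidean norm. For (ii), we show that every sufficiently cheap deformation of the log-likelihood is approached infinitely often. The details are in Section 5.2. ∎

Part (i) makes the theorem of LPL almost sure, with no deletion, in the usual situations.

**Corollary 2.2.** *Assume (A1)–(A3) and (P). In each of the following cases $J^*=0$, so that (2.1) holds almost surely.*

*(i) $\|F_n-F\|_\infty=o(1/\log\log n)$.*

*(ii) $u_0$ lies outside a certain set of Hausdorff dimension zero, which depends only on the design.*

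*(iii) The design is almost any realisation of a random sequence, independent of the noise, such that $\mathbb P(|t_i-u_0|\le r)\le Cr$ for all $i$ and $r>0$.*

*Proof.* Let $P_k(u)=2^{-k}\#\{i\le2^{k+1}:|t_i-u|\le k2^{-k/2}\}$. For $n\in T_k$ and $|x|\le k-1$ we have $m_n(x)\le P_k(u_0)$. Hence
$$H_k(a,c)\ge\min\{a(k-1)^2/2,\ c/P_k(u_0)\},$$
and $J^*=0$ whenever $P_k(u_0)\log k\to0$.

In case (i), use $P_k\le4\|F_{2^{k+1}}-F\|_\infty+Ck2^{-k/2}$. In case (iii), use $\sum_k\mathbb E P_k(u_0)\log k<\infty$.

For (ii), a subset of $\{P_k\ge(\log k)^{-2}\}$ whose points are more than $2k2^{-k/2}$ apart has at most $2(\log k)^2$ elements. So that many intervals of length $4k2^{-k/2}$ cover $\{P_k\ge(\log k)^{-2}\}$. The points belonging to infinitely many of these sets therefore form a set of dimension zero. ∎

### 2.2 Counterexamples for the full problem

Just beyond the rate in Corollary 2.2(i), the posterior can take any shape.

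**Theorem 2.3.** *Let $F$ be as in (A1) and (A3), and let $\omega_n\to\infty$. There exist a design satisfying (A1), with*
$$\|F_n-F\|_\infty=O(\omega_n/\log\log n),$$
*and a dense $G_\delta$ set $E\subset(\underline u,\overline u)$, with the following property. In the full problem, for every $\theta_0\in\Theta$ with $u_0\in E$ and every prior satisfying (P), almost surely:*

*(i) every probability density on $\mathbb R$ is the $L^1$ limit of a subsequence of $(q_n)$;*

*(ii) every real number is a limit point of $\sqrt n(\widetilde u_n-\widehat u_n)$.*

The next result shows that $o$ cannot be replaced by $O$ in Corollary 2.2(i). It also shows that every value of $J^*$ occurs, so almost sure normality can depend on the signal-to-noise ratio.

**Proposition 2.4.** *Let $F$ be as in (A1) and (A3), and let $u_0\in(\underline u,\overline u)$.*

*(i) Some design with $\|F_n-F\|_\infty=O(1/\log\log n)$ has $J^*=\infty$ in the full problem.*

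*(ii) For each $A\in(0,\infty)$, some design satisfying (A1) has $J^*=A$ whenever $\limsup nd_n^2/\log\log n<8/A$. This includes the full problem.*

*Proof of Theorem 2.3 and Proposition 2.4.* We start from a very regular design and move a vanishing fraction of its points. The constructions are in Section 5.2. ∎

### 2.3 Pseudo-problem

We can now say how wide the deleted window must be.

**Theorem 2.5.** *Fix $F$, $\theta_0$ and $\pi$ as in (A1)–(A3) and (P), and let $(d_n)$ be non-increasing with limit $0$.*

*(i) If $\liminf nd_n^2/\log\log n>8/J$, then (2.1) holds almost surely for every design with limit $F$.*

*(ii) If $\limsup nd_n^2/\log\log n<8/J$, then the conclusion of Theorem 2.1(ii) holds for some design with limit $F$.*

*Proof.* For (i), take $L$ strictly between $8/J$ and the lower limit. For large $n$, $m_n(x)=0$ when $|x|<\frac12(L\log\log n)^{1/2}-1$. Hence $H_k(a,c)\ge(aL/8-o(1))\log k$, and $J^*\le8/L<J$.

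For (ii), apply Proposition 2.4(ii) with $A$ slightly larger than $J$. In both cases Theorem 2.1 concludes. ∎

## 3 Exact rate of the MLE

LPL bound the error of the MLE by $O(n^{-1/2}\log n)$ almost surely (their Theorem 3.3). Our tools give the exact rate for the break-point. Unlike the shape of the posterior, this rate is unaffected by clusters in the design.

**Theorem 3.1.** *Under (A1)–(A3), almost surely and for either sign,*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{nJ}{2\log\log n}}\ (\widehat u_n-u_0)=1.$$

*Proof.* See Section 5.3. ∎

The critical window of Theorem 2.5 is thus exactly the range swept by the MLE.

## 4 Discussion

The difference between the two modes of convergence in LPL belongs to the model, and no better proof can remove it. For any one design, the break-points where almost sure normality fails form a set of Hausdorff dimension zero. This set can nevertheless be residual.

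The failure matters when the sample size depends on the data. In Theorem 2.3, fix any density $g$ and let $\tau_j$ be the first $n\ge j$ with $\|q_n-g\|_1\le1/j$. These stopping times use no knowledge of $\theta_0$ and are almost surely finite. Along them the rescaled posterior converges to $g$.

LPL pass from the pseudo-problem to the full problem through their identity (2.10), which makes one posterior a translate of the other. Theorems 2.3 and 2.5(i) show that this identity cannot hold in general. Their conclusion in probability is correct under (P), as Remark 3 shows, and we use none of their results in our proofs.

We have not decided the case $J=J^*$, nor the case of equality in Theorem 2.5. Both halves of the proof of Theorem 2.1 use the normality of the noise.

## 5 Extensive proofs

### 5.1 Two propositions on the local likelihood

Write $z_i=\xi_i/\sigma_0$ and $G_n(V)=n^{-1}\#\{i\in S_n:t_i\in V\}$. By Remark 1, $G_n(V)\to F(V)$ uniformly over intervals $V$, and $|S_n|\sim n$. The sets $S_n$ increase with $n$.

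We identify a function of $t$ with its vector of values at $(t_i)_{i\in S_n}$. The scalar product and norm of $\mathbb R^{S_n}$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $s=(s_1,h)\in\mathbb R^2$ put
$$\mu_\eta=\mu(\eta,\cdot),\qquad Q_n(\eta)=\sigma_0^{-2}\|X-\mu_\eta\|^2,\qquad\delta_{\eta,s}=\sigma_0^{-1}(\mu_{\eta+s/\sqrt n}-\mu_\eta).$$
The local log-likelihood at $\eta$ is
$$\Lambda_n(\eta,s)=\tfrac12\{Q_n(\eta)-Q_n(\eta+s/\sqrt n)\}=\big\langle z-\delta_{\eta_0,\sqrt n(\eta-\eta_0)},\,\delta_{\eta,s}\big\rangle-\tfrac12\|\delta_{\eta,s}\|^2.\tag{5.1}$$
We measure its distance from a parabola deformed by a function $\psi$ through
$$\mathcal E_n(\eta,\psi)=\sup_{|s|\le\log n}\frac{|\Lambda_n(\eta,s)+\frac12s'I_0s-\psi(h)|}{1+|s|^2}.$$
Lemma 6.4 turns $\mathcal E_n\to0$ into convergence of the posterior. Note that $\min_{s_1}s'I_0s=Jh^2$.

Let $\mathcal B_n=\{\eta:|\eta-\eta_0|\le2n^{-1/2}\log n\}$. For any vector $v$ define
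$$Z_n(v)=\frac1{\sqrt n}\sum_{i\in S_n}v_i\varphi_{\eta_0}(t_i),\qquad R_n(v)=\sup_{\eta\in\mathcal B_n}\Big|\frac1{\sqrt n}\sum_{i\in S_n}v_i(\varphi_\eta-\varphi_{\eta_0})(t_i)\Big|.$$

The first proposition limits what the noise can do. It follows the isoperimetric approach to strong limit theorems (see Ledoux and Talagrand, 1991).

**Proposition 5.1.** *Assume (A1)–(A3). Let $\rho_k\ge0$ satisfy $\sum_ke^{-\rho_k^2/2}<\infty$. Almost surely, for all large $k$, we can write $(z_i)_{i<2^{k+1}}=\bar z+v$ so that, uniformly in $n\in T_k$,*
$$\|v\|\le\rho_k,\qquad Z_n(\bar z)=O(1),\qquad R_n(\bar z)=o(1).$$
*Moreover, $\widehat s=\sqrt n(\widehat\eta_n-\eta_0)$ satisfies*
$$nJ(\widehat u_n-u_0)^2\le\widehat s'I_0\widehat s\le(1+o(1))\rho_k^2.\tag{5.2}$$

*Proof.* By Lemma 6.2 and Markov's inequality, there are $C$ and $\epsilon_k\to0$ such that the closed set
$$\mathcal G_k=\Big\{\max_{n\in T_k}|Z_n|\le C,\ \max_{n\in T_k}R_n\le\epsilon_k\Big\}$$
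has standard Gaussian measure at least $1/2$. For any such set, the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirel'son, 1978) gives $\mathbb P\{\operatorname{dist}(z,\mathcal G_k)>\rho\}\le e^{-\rho^2/2}$. The Borel–Cantelli lemma yields the decomposition.

Since $\rho_k\to\infty$, Lemma 6.1 gives, uniformly in $|s|\le\log n$,
$$\Lambda_n(\eta_0,s)=s'Z_n(v)-\tfrac12s'I_0s+o(\rho_k|s|+|s|^2).$$
By Cauchy–Schwarz, $s'Z_n(v)\le(1+o(1))\rho_k(s'I_0s)^{1/2}$. By Lemma 6.3, $|\widehat s|\le\log n$ eventually. For fixed $\epsilon\in(0,1)$, the inequality $\Lambda_n(\eta_0,\widehat s)\ge\Lambda_n(\eta_0,(1-\epsilon)\widehat s)$ therefore gives
$$(1-\epsilon/2-o(1))\,(\widehat s'I_0\widehat s)^{1/2}\le(1+o(1))\rho_k.$$
Letting $\epsilon\to0$ proves (5.2). ∎

The second proposition produces prescribed deformations. Put $\kappa=-\gamma_0/\sigma_0\ne0$.

**Proposition 5.2.** *Assume (A1)–(A3) and fix $L,\lambda>0$. For each $k$ in an infinite set $\mathcal K$, let $n=n_k\in T_k$, $x_k\in\mathbb R$, $\beta_k\ge0$ and real weights $(\alpha_i)_{i\in S_n}$ be given, all non-random. Put $y_i=\sqrt n(t_i-u_0)-x_k$, and suppose that*
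$$\alpha_i=0\ \text{ if }|y_i|>L,\qquad\sum_i|\alpha_i|\le\lambda,\qquad n\max_i|\alpha_i|\le\beta_k.$$
*Let $s^{(k)}$ minimise $s'I_0s$ subject to $h=x_k$. Define*
$$\eta^{(k)}=\eta_0+\frac{s^{(k)}}{\sqrt n},\qquad\psi_k(h)=\kappa\sum_i\alpha_i\{(h-y_i)_+-(-y_i)_+\},\qquad W_k=\frac{Jx_k^2+\lambda\beta_k}2.$$
*Suppose that $\sum_{k\in\mathcal K}e^{-pW_k}=\infty$ for some $p>1$. Then, almost surely, there is a sequence of indices $k\to\infty$ in $\mathcal K$ along which $Jx_k^2\le2\log k$ and $\mathcal E_{n_k}(\eta^{(k)},\psi_k)\to0$.*

*Proof.* **Step 1: many disjoint trials.** Fix $1<p''<p'<p$. For infinitely many integers $j$, at least $e^{p'j}$ indices satisfy $W_k\le j$, since otherwise the series would converge. Take such a $j$, large. Discard the indices below $e^j$ and keep one in every $j+1$ of the others. We can thus choose a finite set $K_j$ with
$$|K_j|\ge e^{p''j},\qquad W_k\le j\le\log k\ \ (k\in K_j),$$
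whose elements differ by at least $j+1$. The sets $B_k=S_{n_k}\cap(2^{-j}n_k,\,n_k]$, $k\in K_j$, are then disjoint. All limits below are taken as $j\to\infty$ through these values, uniformly in $k\in K_j$.

**Step 2: the shifts.** Let $V_k=\delta_{\eta_0,s^{(k)}}+\sqrt n\,\alpha$ and $v_k=V_k\mathbf 1_{B_k}$. By Lemma 6.1,
$$\|v_k\|^2\le\|V_k\|^2\le(J+o(1))x_k^2+\lambda\beta_k+C\lambda|x_k|\le(2+o(1))j.\tag{5.3}$$
The coordinates of $V_k$ are $O(j/\sqrt n)$, so $\|V_k-v_k\|^2=O(j^22^{-j})\to0$.

**Step 3: the effect of a shift.** Replace the noise $z$ by $z+v_k$. At $\eta=\eta^{(k)}$, the first vector of the scalar product in (5.1) becomes $z+\sqrt n\,\alpha-(V_k-v_k)$. Direct calculation gives
$$\sqrt n\,\delta_{\eta^{(k)},s}(t_i)=-\sigma_0^{-1}\Big[\gamma^{(k)}\{(h-y_i)_+-(-y_i)_+\}+n^{-1/2}s_1(h-y_i)_+\Big].$$
Hence $\langle\sqrt n\,\alpha,\delta_{\eta^{(k)},s}\rangle=\psi_k(h)+o(|s|)$, uniformly in $|s|\le\log n$. With Lemma 6.1, we find that for the noise $z+v_k$,
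$$\mathcal E_n(\eta^{(k)},\psi_k)\le|Z_n(z)|+R_n(z)+o(1).\tag{5.4}$$

**Step 4: removing the shift.** Fix $\epsilon>0$. Let $U_j$ be the set of noise vectors for which $\mathcal E_{n_k}(\eta^{(k)},\psi_k)\le2\epsilon$ for some $k\in K_j$. Let $A_k=\{z:|Z_n(z\mathbf 1_{B_k})|\le\epsilon\}$.

The vector $Z_n(z\mathbf 1_{B_k})$ is centred Gaussian with bounded covariance. So $\mathbb P(z\in A_k)\ge p_0$ for some $p_0>0$ not depending on $j$ or $k$. Also $\mathbb E|Z_n(z)-Z_n(z\mathbf 1_{B_k})|^2=O(2^{-j})$, and $\mathbb ER_n(z)^2\to0$ by Lemma 6.2. Thus (5.4) gives
$$\min_{k\in K_j}\mathbb P(z+v_k\in U_j\mid z\in A_k)\to1.$$
By (5.3), $(2\log|K_j|)^{1/2}-\max_k\|v_k\|\to\infty$. Lemma 6.5 now gives $\mathbb P(z\in U_j)\to1$. Hence, almost surely, $z\in U_j$ for infinitely many $j$. Taking $\epsilon=1,1/2,1/3,\dots$ completes the proof. ∎

### 5.2 Proofs of Section 2

***Proof of Theorem 2.1(i).*** Fix $J^*<a<a'<J$ and $c>0$. In this proof $C$ does not depend on $c$. Apply Proposition 5.1 with
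$$\rho_k^2=2\min\{H_k(a,c),\,2\log k\}.$$
Let $n\in T_k$ with $k$ large, and write $\rho=\rho_k$.

**Step 1: few design points lie near the MLE.** If $|x|\le\rho/\sqrt{a'}$, the definition of $H_k$ gives $c/m_n(x)\ge(1-a/a')\rho^2/2$. Thus $m_n(x)\le Cc/\rho^2$ for these $x$.

Define $\tau>0$ by $J^{-1/2}+2\tau=(a')^{-1/2}$. By (5.2), $\sqrt n|\widehat u_n-u_0|\le(J^{-1/2}+\tau)\rho$. Put
$$\Gamma(h)=G_n\big([\widehat u_n-|h|/\sqrt n,\ \widehat u_n+|h|/\sqrt n]\big).$$
If $|h|\le\tau\rho$, this interval is covered by at most $|h|+1$ of the windows defining $m_n(x)$, all with $|x|\le\rho/\sqrt{a'}$. Hence $\Gamma(h)\le Cc(1+|h|)/\rho^2$. If $\tau\rho<|h|\le\log n$, then $\rho\le|h|/\tau$ and $\Gamma(h)=o(1)$. In both cases,
$$\rho\,\Gamma(h)^{1/2}\le(C\sqrt c+o(1))(1+|h|).\tag{5.5}$$

**Step 2: expansion at the MLE.** At $\eta=\widehat\eta_n$, the first vector of the scalar product in (5.1) is $\bar z+v^\circ$, where $v^\circ=v-\delta_{\eta_0,\widehat s}$. By (5.2) and Lemma 6.1, $\|v^\circ\|\le3\rho$. Set
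$$b_n=Z_n(\bar z)+n^{-1/2}\sum_{i\in S_n}v_i^\circ\varphi_{\widehat\eta_n}(t_i).$$
For $|s|\le\log n$, Lemma 6.1 and Cauchy–Schwarz give
$$\big|\Lambda_n(\widehat\eta_n,s)-b_n's+\tfrac12s'I_0s\big|\le|s|R_n(\bar z)+C\rho|s|\Big(\frac{|s|}{\sqrt n}+\Gamma(h)^{1/2}\Big)+o(|s|^2).$$
By (5.5), the right-hand side is at most $\epsilon_n(|s|+|s|^2)$, where $\limsup\epsilon_n\le C\sqrt c$.

Now $\Lambda_n(\widehat\eta_n,s)\le0$. Letting $s\to0$ in the direction of $b_n$ shows that $|b_n|\le\epsilon_n$. Therefore $\mathcal E_n(\widehat\eta_n,0)\le2\epsilon_n$. Letting $c\to0$ along a sequence gives $\mathcal E_n(\widehat\eta_n,0)\to0$ almost surely. Lemma 6.4 with $\psi=0$ yields (2.1). ∎

**Remark 3.** The proof is unchanged if $n$ is restricted to an infinite set of sample sizes, both in the conclusion and in the definition of $H_k$. Since $\sup_xm_n(x)\to0$, every infinite set contains a sequence whose $l$-th term satisfies $\sup_xm_n(x)\le1/l$. For this sequence the series is at most $\sum_le^{-cl}$, so (2.1) holds almost surely along it. Hence (2.1) holds in probability for every design satisfying (A1).

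***Proof of Theorem 2.1(ii).*** Choose $a\in(J,J^*)$, and then $c>0$ with $\sum_ke^{-H_k(a,c)}=\infty$. For large $k$, choose $n_k\in T_k$ and $x_k^\circ$ such that $m=m_{n_k}(x_k^\circ)$ satisfies
$$\tfrac12a(x_k^\circ)^2+c/m\le H_k(a,c)+1.$$
Fix $p\in(1,a/J)$ and put $\lambda=(2c/p)^{1/2}$ and $x_k=x_k^\circ-2$. The $nm$ points counted in $m$ have $y_i\in[1,3]$. Give each of them the weight $\alpha_i=-\operatorname{sign}(\kappa)\lambda/(nm)$, and give the other points weight zero. With $\beta_k=\lambda/m$ we have
$$pW_k=\tfrac12pJ(x_k^\circ-2)^2+c/m\le H_k(a,c)+C,$$
because $pJ<a$. So Proposition 5.2 applies.

Here $\psi_k=\psi_{\nu_k}$ for a probability measure $\nu_k$ on $[1,3]$, where
$$\psi_\nu(h)=-|\kappa|\lambda\int(h-y)_+\,\nu(dy).$$
From the sequence given by the proposition, extract a subsequence along which $\nu_k$ converges weakly to some $\nu$. The integrands are $1$-Lipschitz in $y$, so $\psi_k\to\psi_\nu$ uniformly. Hence $\mathcal E_{n_k}(\eta^{(k)},\psi_\nu)\to0$.

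Since $\psi_\nu\le0=\psi_\nu(0)$, Lemma 6.4 applies. It shows that $q_{n_k}$ converges, in $L^1$ and with its mean, to
$$q_\nu(h)\propto\exp\{-Jh^2/2+\psi_\nu(h)\}.$$
The function $\psi_\nu$ vanishes on $(-\infty,1]$ and is negative on $(3,\infty)$. So $q_\nu$ is not normal, and its mean is negative.

The normal densities form a closed subset of $L^1$, because a weak limit of normal laws is normal or degenerate. Thus $q_\nu$ is at positive distance from them. This distance and the mean of $q_\nu$ are continuous in $\nu$, which ranges over a weakly compact set. Both are therefore bounded away from zero by a non-random constant. Since $q_n$ has mean $\sqrt n(\widetilde u_n-\widehat u_n)$, the result follows. ∎

**The designs.** The van der Corput sequence in $[0,1]$ has discrepancy $O(\log n/n)$ (Kuipers and Niederreiter, 1974, Chapter 2). Its image under $F^{-1}$ is a design with $\|F_n-F\|_\infty=O(\log n/n)$.

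Let $\varepsilon_k\to0$ be positive and put $N_k=\lceil\varepsilon_k2^k\rceil$. For $k\ge k_1$, with $k_1$ large, call the indices in $(2^k-N_k,\,2^k]$ *group $k$*. The groups are disjoint. We shall move their design points and leave the others in place. Counting the moved points shows that, wherever they go,
$$\|F_n-F\|_\infty\le C\Big(2^{-k/2}+\max_{k/2\le l\le k+1}\varepsilon_l\Big),\qquad n\in T_k,\tag{5.6}$$
for large $k$. In particular (A1) holds.

***Proof of Theorem 2.3.*** **Step 1: construction.** Take
$$\varepsilon_k=\frac1{\log k}\min\Big\{\sqrt{\log k},\ \inf_{n\ge2^{k-1}}\omega_n\Big\}.$$
Then (5.6) gives the stated rate. Since $\varepsilon_k\log k\to\infty$, the series $\sum_ke^{-r/\varepsilon_k}$ diverges for every $r>0$. We can therefore split $\{k\ge k_1\}$ into consecutive finite intervals $\mathcal K_1,\mathcal K_2,\dots$ with
$$\sum_{k\in\mathcal K_r}e^{-r/\varepsilon_k}\ge1.\tag{5.7}$$
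Let $(u_r^\circ)_{r\ge1}$ be dense in $(\underline u,\overline u)$. For $k\in\mathcal K_r$, move group $k$ to the points
$$u_r^\circ+2^{-k/2}\,\Phi^{-1}\Big(\frac l{N_k+1}\Big),\qquad l=1,\dots,N_k,$$
projected on $[\underline u,\overline u]$ if necessary. Let $E$ be the set of $u\in(\underline u,\overline u)$ such that $|u-u_r^\circ|<2^{-\max\mathcal K_r}$ for infinitely many $r$. It is a countable intersection of dense open sets, hence a dense $G_\delta$.

Fix $u_0\in E$, let $\mathcal K$ be the union of the corresponding $\mathcal K_r$, and take $n_k=2^k$ and $x_k=0$. The normal quantiles above are $O(\sqrt k)$, so no projection occurs for large $k\in\mathcal K$. The values $y_i$ of group $k$ then differ from these quantiles by at most $2^{-k/2}$. Their empirical law thus converges weakly to $\mathcal N(0,1)$.

**Step 2: one target.** Let $\mathcal D$ be the class of compactly supported $C^2$ probability densities that attain their maximum at $0$. For $g\in\mathcal D$ and an integer $M\ge1$, put
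$$\Psi(h)=\log\{1+Mg(h)e^{Jh^2/2}\}.$$
This is a compactly supported $C^2$ function. Use the weights
$$\alpha_i=\frac{\Psi''(y_i)}{\kappa N_k\,\Phi'(y_i)}$$
on group $k$, and zero elsewhere. The conditions on the weights in Proposition 5.2 hold with $\lambda=\sup|\Psi''/(\kappa\Phi')|$ and $\beta_k=\lambda/\varepsilon_k$. Then $2W_k=\lambda^2/\varepsilon_k$, and (5.7) gives $\sum_{k\in\mathcal K}e^{-2W_k}=\infty$.

For each $h$, as $k\to\infty$ in $\mathcal K$,
$$\psi_k(h)\to\int\Psi''(y)\{(h-y)_+-(-y)_+\}\,dy=\Psi(h)-\Psi(0)=:\psi(h).$$
The $\psi_k$ vanish at $0$ and share a Lipschitz constant, so $\sup_h|\psi_k(h)-\psi(h)|/(1+h^2)\to0$. By Proposition 5.2, almost surely $\mathcal E_n(\eta_0,\psi)\to0$ along a subsequence.

The function $\exp\{-Jh^2/2+\psi(h)\}$ is proportional to $e^{-Jh^2/2}+Mg(h)$, whose only maximiser is $0$. By Lemma 6.4, the density
$$\frac{e^{-Jh^2/2}+Mg(h)}{\sqrt{2\pi/J}+M}$$
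is almost surely a limit point of $(q_n)$ in $L^1((1+|h|)\,dh)$. The set of limit points is closed. Letting $M\to\infty$ shows that it almost surely contains $g$.

**Step 3: all targets.** Any density can be approximated in $L^1$ by a compactly supported $C^2$ density $g_1$ that vanishes near $0$. Let $\epsilon\in(0,1)$, and let $g_2$ be an even unimodal $C^2$ density with small enough support. Then $(1-\epsilon)g_1+\epsilon g_2\in\mathcal D$, and its mean is $1-\epsilon$ times that of $g_1$.

So $\mathcal D$ has a countable subset that is $L^1$-dense among all densities and whose means are dense in $\mathbb R$. Applying Step 2 to each of its members proves (i) and (ii). ∎

***Proof of Proposition 2.4.*** For (i), take $\varepsilon_k=1/\log k$ and move every group to $u_0$. The rate follows from (5.6). Taking $n=2^k$ and $x=0$ gives $H_k(a,1)\le\log k$ for every $a$. So $J^*=\infty$.

For (ii), take $\varepsilon_k=(\log k)^{-1/2}$ and $x_k=(2\log k/A)^{1/2}$. Move group $k$ to $u_0+x_k2^{-k/2}$. For $k_1$ large, these locations decrease with $k$ and lie below $\overline u$.

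The condition on $d_n$ ensures that group $k$ is contained in $S_{2^k}$ for large $k$. Hence
$$H_k(a,c)\le(a/A)\log k+c\sqrt{\log k}.$$
Conversely, let $n\in T_k$. The points of groups $l\le k$ satisfy $\sqrt n(t_i-u_0)\ge x_k$. Group $k+1$ meets $\{1,\dots,n\}$ only when $n\ge(1-o(1))2^{k+1}$, and its points then satisfy $\sqrt n(t_i-u_0)\ge(1-o(1))x_k$.

For fixed $\epsilon>0$ and large $k$, the windows with $|x|\le(1-\epsilon)x_k$ therefore contain no moved point, and $m_n(x)=O(n^{-1/2})$ for these $x$. It follows that $H_k(a,c)\sim(a/A)\log k$ for all $a,c>0$. Thus $J^*=A$. ∎

### 5.3 Proofs of Section 3

***Proof of Theorem 3.1.*** Fix $p>1$. Proposition 5.1 with $\rho_k^2=2p\log k$ shows that the upper limit is at most $\sqrt p$.

Next apply Proposition 5.2 with $n_k=2^k$, zero weights, $\beta_k=0$ and $x_k=\pm\{2\log k/(pJ)\}^{1/2}$, so that $pW_k=\log k$. By Lemma 6.4, almost surely $\sqrt{n_k}(\widehat u_{n_k}-u_0)-x_k\to0$ along a subsequence. So the upper limit is at least $1/\sqrt p$. Let $p\downarrow1$. ∎

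## 6 Technical results

Assumptions (A1)–(A3) and the notation of Section 5.1 are in force.

**Lemma 6.1.** *The following hold as $n\to\infty$, uniformly over $\eta=(\gamma,u)$ and $s=(s_1,h)$ with $\eta,\ \eta+s/\sqrt n\in\mathcal B_n$, and for every vector $v$:*
$$\max_i|\delta_{\eta,s}(t_i)|\le C|s|/\sqrt n,\qquad|\langle v,\delta_{\eta,s}\rangle-s'Z_n(v)|\le|s|R_n(v),$$
$$\|\delta_{\eta,s}-n^{-1/2}s'\varphi_\eta\|\le C|s|\Big\{\frac{|s|}{\sqrt n}+G_n\big([u-|h|/\sqrt n,\ u+|h|/\sqrt n]\big)^{1/2}\Big\},$$
$$\|\delta_{\eta,s}-n^{-1/2}s'\varphi_{\eta_0}\|=o(|s|),\qquad\|\delta_{\eta,s}\|^2=s'I_0s+o(|s|^2).$$

*Proof.* Along a segment, $\eta\mapsto\mu(\eta,t)$ is continuous and piecewise $C^1$. Hence
$$\delta_{\eta,s}=n^{-1/2}\int_0^1s'\varphi_{\eta+\tau s/\sqrt n}\,d\tau,$$
which gives the first line. For $\eta^1,\eta^2\in\mathcal B_n$,
$$|\varphi_{\eta^1}(t)-\varphi_{\eta^2}(t)|\le C\big(|\eta^1-\eta^2|+\mathbf 1_{\{t\text{ lies between }u^1\text{ and }u^2\}}\big),$$
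which gives the second line. The third line follows from the same bound, because $G_n\{|t-u_0|\le2n^{-1/2}\log n\}\to0$ and $\int\varphi_{\eta_0}\varphi_{\eta_0}'\,dG_n\to I_0$. ∎

**Lemma 6.2.** *As $k\to\infty$, $\ \mathbb E\max_{n\in T_k}|Z_n(z)|^2=O(1)$ and $\mathbb E\max_{n\in T_k}R_n(z)^2\to0$.*

*Proof.* For an interval $V$, let $M_n(V)$ be the maximum of $|\sum_{i\in S_n,\,t_i\in V'}z_i|$ over subintervals $V'\subset V$. The sets $S_n$ increase, so $M_n(V)$ is a submartingale in $n$. For fixed $n$, after ordering the $t_i$, each of these sums is a difference of two partial sums. Two applications of Doob's $L^2$ inequality give
$$\mathbb E\max_{n\le N}M_n(V)^2\le64\,\#\{i\le N:t_i\in V\}.$$
Let $V=\{t:|t-u_0|\le2(k+1)2^{-k/2}\}$. Since $(u-t)_+=\int_{\underline u}^u\mathbf 1_{\{t\le y\}}\,dy$, we have for $n\in T_k$
$$|Z_n(z)|\le\frac{C}{\sqrt n}M_n(\mathbb R),\qquad R_n(z)\le\frac C{\sqrt n}\Big\{\frac{\log n}{\sqrt n}M_n(\mathbb R)+M_n(V)\Big\}.$$
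Take $N=2^{k+1}$, and note that $\#\{i\le N:t_i\in V\}=o(2^k)$ by Remark 1. ∎

**Lemma 6.3.** *Let $\Delta_n(\eta)=\|\mu_\eta-\mu_{\eta_0}\|/\sigma_0$. There are $c_1>0$ and an event $\Omega_0$ of probability one on which, for large $n$ and all $\eta\in\mathbb R\times[\underline u,\overline u]$,*
$$\Delta_n(\eta)\ge c_1\sqrt n\min(1,|\eta-\eta_0|),\qquad Q_n(\eta)-Q_n(\eta_0)\ge\Delta_n(\eta)^2-8\Delta_n(\eta)\sqrt{\log n}.\tag{6.1}$$
*On $\Omega_0$ the MLE exists for large $n$, $\sqrt n|\widehat\eta_n-\eta_0|=O(\sqrt{\log n})$, and $\widehat\sigma_n^2\to\sigma_0^2$.*

*Proof.* Fix $u_1\in(\underline u,u_0)$. If $u<u_1$, then $\mu_\eta$ vanishes on $[u_1,u_0]$, and $\Delta_n(\eta)^2/n$ is bounded away from zero by (A3).

If $u\ge u_1$, then on $[\underline u,u_1]$ the difference $\mu_\eta-\mu_{\eta_0}$ is the affine function $(\gamma-\gamma_0)(t-u)-\gamma_0(u-u_0)$. The Gram matrix of $(1,t)$ under $G_n$ on this interval has a positive definite limit. As $u$ is bounded and $\gamma_0\ne0$, the first inequality follows.

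Each vector $\mu_\eta-\mu_{\eta_0}$ lies in the span of $\mu_{\eta_0}$, $\mathbf 1_{\{t\le u\}}$ and $t\mathbf 1_{\{t\le u\}}$. There are at most $n+1$ such subspaces, and $\mathbb P(\chi_3^2>16\log n)\le2^{3/2}n^{-4}$. By Borel–Cantelli, eventually the projection of $z$ on each of them has norm at most $4\sqrt{\log n}$. Expanding $Q_n(\eta)$ gives the second inequality.

By (6.1), $Q_n(\eta)>Q_n(\eta_0)$ outside a ball of radius $C(\log n/n)^{1/2}$ around $\eta_0$. The continuous function $Q_n$ therefore attains its minimum in this ball. Finally, $0\le Q_n(\eta_0)-Q_n(\widehat\eta_n)\le16\log n$, and $Q_n(\eta_0)/|S_n|\to1$ by the strong law. Hence $\widehat\sigma_n^2=\sigma_0^2Q_n(\widehat\eta_n)/|S_n|\to\sigma_0^2$. ∎

**Lemma 6.4.** *Fix an outcome in $\Omega_0$. Let $\psi$ be Lipschitz with $\psi(0)=0$, and suppose that $0$ is the only maximiser of $-Jh^2/2+\psi(h)$. Suppose that, along a subsequence, some points $\eta_n$ satisfy*
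$$\sqrt n|\eta_n-\eta_0|=O(\sqrt{\log n}),\qquad\mathcal E_n(\eta_n,\psi)\to0.$$
*Then $\sqrt n(\widehat\eta_n-\eta_n)\to0$ along this subsequence. Under (P), $\widetilde\pi_n$ converges along it, in $L^1((1+|w|)^\ell dw)$, to the density proportional to $\exp\{-w'I(\theta_0)w/2+\psi(w_2)\}$. The second marginal of this density is proportional to $\exp\{-Jh^2/2+\psi(h)\}$.*

*Proof.* The functions $\Lambda_n(\eta_n,\cdot)$ converge locally uniformly to $\Lambda(s)=-s'I_0s/2+\psi(h)$, whose only maximiser is $0$. They are eventually at most $C-|s|^2/C$ on $\{|s|\le\log n\}$. By Lemma 6.3, this ball contains their maximiser $e_n=\sqrt n(\widehat\eta_n-\eta_n)$. Hence $e_n\to0$.

Write $\theta=\widehat\theta_n+w/\sqrt n$ with $w=(s,r)$, and let $\zeta(x)=x-1-\log x$. The log-likelihood ratio of $\theta$ to $\widehat\theta_n$ is the sum of two non-positive terms:
$$-\frac{|S_n|}2\,\zeta\Big(\frac{\widehat\sigma_n^2}{\sigma^2}\Big)-\frac{\sigma_0^2}{2\sigma^2}\{Q_n(\eta)-Q_n(\widehat\eta_n)\}.\tag{6.2}$$
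The second term equals $(\sigma_0^2/\sigma^2)\{\Lambda_n(\eta_n,e_n+s)-\Lambda_n(\eta_n,e_n)\}$.

Consider first the region $|s|,|r|\le\frac12\log n$. There (6.2) converges pointwise to $-r^2/(4\sigma_0^4)+\Lambda(s)$ and is at most $C-|w|^2/C$. Also $\pi(\theta)\to\pi(\theta_0)>0$ uniformly. Dominated convergence applies to the unnormalised posterior density times $(1+|w|)^\ell$.

Outside this region, (6.2) is at most $-(\log n)^2/C$. If $|r|>\frac12\log n$, this follows from the first term, since $\zeta$ is monotone on each side of $1$ and $\zeta(x)\sim(x-1)^2/2$ at $1$. Otherwise $|s|>\frac12\log n$ and $\sigma^2\le2\sigma_0^2$, and it follows from (6.1) and $Q_n(\widehat\eta_n)\le Q_n(\eta_0)$.

By (P), the weighted integral outside the region is therefore $O(n^{(3+\ell)/2}e^{-(\log n)^2/C})\to0$. Normalising proves the convergence. Integrating out $s_1$ and $r$ gives the marginal. ∎

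The last lemma is a conditioned form of the truncated second moment argument used in sparse signal detection (see Ingster and Suslina, 2003).

**Lemma 6.5.** *Let $z$ be a standard Gaussian vector, and let $B_1,\dots,B_N$ be disjoint sets of coordinates. Let $v_k$ be supported in $B_k$, with $\|v_k\|\le r$. Let $A_k$ be a measurable set determined by the coordinates in $B_k$, with $\mathbb P(z\in A_k)\ge p_0>0$. Suppose that $b=\sqrt{2\log N}-r>0$, and put $\epsilon=p_0^{-1}e^{-b^2/2}$. Then, for every measurable $U$,*
$$\mathbb P(z\in U)\ge\min_k\mathbb P(z+v_k\in U\mid z\in A_k)-2\epsilon-\sqrt\epsilon.$$

*Proof.* With respect to the law of $z$, the law of $z+v_k$ given $z\in A_k$ has density
$$L_k(z)=\frac{\mathbf 1_{A_k}(z-v_k)}{\mathbb P(z\in A_k)}\exp\{\langle v_k,z-v_k\rangle+\|v_k\|^2/2\}.$$
The $L_k$ are independent and have mean $1$. Let $L_k^\circ=L_k\mathbf 1_{\{\langle v_k,z-v_k\rangle\le rb\}}$. Then
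$$\mathbb E(L_k-L_k^\circ)=\mathbb P(\langle v_k,z\rangle>rb\mid z\in A_k)\le\epsilon,\qquad L_k^\circ\le p_0^{-1}e^{rb+r^2/2}=N\epsilon.$$
So $N^{-1}\sum_kL_k^\circ$ has mean in $[1-\epsilon,1]$ and variance at most $\epsilon$. Hence $\mathbb E|N^{-1}\sum_kL_k-1|\le2\epsilon+\sqrt\epsilon$. Integrating over $U$ gives the result. ∎
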